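\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pb}{\overline{\pi}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{Estimation and model selection in the Stochastic Block Model based on the arrival degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the nodes of a network are added one at a time, each of them has a degree on arrival. These $n$ integers are the increments of the total number of edges. We show that they suffice to estimate the number of classes, the proportions and the whole connection matrix of any identifiable dense Stochastic Block Model, even if all classes have the same mean degree. We give an algorithm converging at rate $n^{-1/4}$, which is minimax as soon as there are three classes. We then find the optimal rate for each model: it is $n^{-1/4}$ along an explicit linear space of matrices, and $n^{-1/2}$ when this space is trivial. For the planted partition model, the rate is $n^{-1/2}$ with two or three classes and $n^{-1/4}$ with four or more.
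\end{abstract}

\section{Introduction}

Large networks are often known only through summaries. The list of the edges may be confidential or too large to be stored, whereas counts of connections are easy to collect. It is therefore useful to know which features of a network model can be inferred from one count per node.

We consider this question in the Stochastic Block Model (SBM) of \citet{holland}. The nodes belong to $Q$ latent classes with proportions $\alpha$, and the probability of an edge is read from a matrix $\pi$ indexed by the classes. When the whole graph is observed, likelihood and variational methods are consistent \citep{celisse} and asymptotically normal \citep{bccz}. Moment methods use subgraph counts instead \citep{bcl}.

Extending an idea of \citet{snijders}, \citet{cdr} showed that the degrees are enough to classify the nodes and to select $Q$. Their Largest Gaps algorithm has two limitations. It requires the classes to have distinct mean degrees, and its estimator of $\pi$ goes back to the adjacency matrix in order to count the edges between classes. The related methods for latent block models \citep{brault} and for graphons \citep{chan} share both features. Degrees have also been used for goodness-of-fit tests \citep{ouadah}, and \citet{davison} recover communities from several counts per node. In the negative direction, \citet{dan} shows that tests built on finitely many tree counts cannot detect a weak planted partition which preserves the mean degrees.

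The starting point of \citet{cdr} is that later nodes are informative about earlier ones. This suggests recording each degree at a different moment, namely when the node joins the graph. Can the whole model be estimated from these \emph{arrival degrees}? They amount to the curve of the number of edges against the number of nodes. In a static graph, they are the row sums of the lower triangle of the adjacency matrix. The law of any one of them depends only on the proportions and the mean degrees. In the planted partition model, it is even the same as in an Erd\H{o}s--R\'enyi graph.

We prove that the answer is nevertheless positive, with no assumption beyond identifiability, and we find the optimal rates. The information lies in the dependence between arrivals. A random excess of nodes from class $r$ shifts the later arrival degrees of class $q$, by an amount which reveals $\pi_{qr}$. This response can be measured without classifying any node.

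To our knowledge this problem has not been studied. The nearest one is S\'os's question of whether the marginal laws of the edge counts, for all sizes, determine a graphon; see \citet{cooley} for families with two classes. Here one trajectory of the edge count is observed instead. On the statistical side, $n^{-1/4}$ is the rate for the volatility of a diffusion observed with Gaussian noise \citep{gloter,munk}, and we borrow the windows of length $\sqrt n$ from pre-averaging \citep{jacod}. Those lower bounds rest on Gaussian computations. In our case the hidden walk lives on a lattice, and each of its steps also selects the law of the current observation. We use a discrete analogue of Caccioppoli's energy inequality instead.

Section~\ref{model} presents the model, the algorithm and the main results. The algorithm is analysed in Section~\ref{consistency}. Section~\ref{refinement} refines the estimator so as to reach the rate $n^{-1/2}$ whenever possible. The lower bounds are proved in Section~\ref{optimality}. Two technical lemmas are proved in the appendices.

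\section{The growing Stochastic Block Model}\label{model}

\subsection{Model}

The labels $Z_1,Z_2,\dots$ are i.i.d.\ on $[Q]=\{1,\dots,Q\}$ with law $\alpha$. Given the labels, the edge indicators $(X_{st})_{s<t}$ are independent Bernoulli variables with parameters $\pi_{Z_sZ_t}$, where $\pi$ is symmetric. The following assumption is made throughout. It can always be met by deleting or merging classes.

\paragraph{Assumption} All the $\alpha_q$ are positive, and the rows of $\pi$ are pairwise distinct.

\medskip
We observe only the arrival degrees
\[ A_t=\sum_{s<t}X_{st},\qquad t\le n, \]
and we put $T_t=A_t/(t-1)$ for $t\ge2$. Let $\pb=\pi\alpha$. Classes $q$ and $r$ are \emph{tied} if $\pb_q=\pb_r$. The assumption of \citet{cdr} is that there is no tie.

\paragraph{Notations} The Euclidean norm of a vector or a matrix is $|\cdot|$, $(e_q)$ is the canonical basis of $\R^Q$, and $\one=\sum_qe_q$. The vector of the class counts is $N_t=\sum_{s\le t}e_{Z_s}$. Its centred steps $\zeta_t=e_{Z_t}-\alpha$ have covariance $\Sigma=\mathrm{diag}(\alpha)-\alpha\alpha^\top$, and
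\begin{equation}\label{response}
(\pi\Sigma)_{qr}=\alpha_r(\pi_{qr}-\pb_q).
\end{equation}
The matrix $\nu(\pi)$ has entries $\pi_{qr}(1-\pi_{qr})$. Finally $\F_t=\sigma(Z_s,A_s:s\le t)$ and $\E_t=\E(\cdot\mid\F_t)$.

\subsection{Arrival degree distribution}

Given $\F_t$ and $Z_{t+1}=q$, the variable $A_{t+1}$ is a sum of independent binomial variables $\mathcal B(N_{t,r},\pi_{qr})$, $r\in[Q]$. For $n/2\le t\le n$, define
\[ x_t=\frac{\sqrt n}{t}\,\pi N_t,\qquad v_t=\frac{n}{t^2}\,\nu(\pi)N_t,\qquad \theta_t=(\alpha,x_t,v_t). \]
Then $\sqrt n\,T_{t+1}$ has conditional mean $x_{t,q}\in[0,\sqrt n]$ and conditional variance $v_{t,q}\in[0,\frac12]$.

We work with characteristic functions, seen as elements of the real Hilbert space $L^2([-1,1];\mathbb C)$. For $\theta=(a,x,v)\in\R^{3K}$, let
\[ F(\theta)(u)=\sum_{q=1}^K a_q\,e^{\mathrm iux_q-u^2v_q/2},\qquad \Psi_t(u)=e^{\mathrm iu\sqrt n\,T_t}. \]

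\begin{prop}\label{cf}
Uniformly in $n/2\le t<n$ and in the model,
\[ \E(\Psi_{t+1}\mid\F_t,Z_{t+1}=q)=\partial_{a_q}F(\theta_t)+O(n^{-1/2}). \]
Hence $\E_t\Psi_{t+1}=F(\theta_t)+O(n^{-1/2})$.
\end{prop}

\begin{proof}
Conditionally, $\sqrt n\,T_{t+1}$ is a sum of $t$ independent terms bounded by $2/\sqrt n$. On $[-1,1]$, the characteristic function of each term is within $O(n^{-3/2})$ of the Gaussian one with the same mean and variance. These errors add up.
\end{proof}

The arrival degrees thus locally resemble a Gaussian mixture. Its locations move with the labels: for $s<t$,
\begin{equation}\label{move}
x_t-x_s=\frac{\sqrt n}{t}\,\pi\Big(\sum_{s<i\le t}\zeta_i-\frac{t-s}{s}(N_s-s\alpha)\Big).
\end{equation}

\subsection{Before--After Algorithm}

The Before--After (BA) algorithm fits this mixture in three consecutive windows. It correlates the weights found in the middle window with the displacement of the locations between the other two. Each fit minimizes an integrated squared error, as in \citet{heathcote}.

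Let $L=\lfloor\sqrt n\rfloor$ and $s_j=\lceil n/2\rceil+3jL$. For each $j\ge0$ such that $s_{j+1}\le n$, \emph{round} $j$ consists of the windows
\[ I_j^{(k)}=\{s_j+(k-1)L+1,\dots,s_j+kL\},\qquad k=1,2,3. \]
The average of $\Psi_t$ over $I_j^{(k)}$ is denoted by $\overline\Psi{}_j^{(k)}$. Define also
\begin{gather*}
\mathcal T_K=\{(a,x,v):a\in[0,2]^K,\ -n\le x_1\le\dots\le x_K\le n,\ v\in[-1,1]^K\},\\
\gap(x)=\min\{1,\ x_2-x_1,\ \dots,\ x_K-x_{K-1}\}.
\end{gather*}

\subsubsection*{Algorithm}
\begin{itemize}
\item Let $\widehat Q$ be the smallest $K$ such that $\min_{\theta\in\mathcal T_K}\|F(\theta)-\overline\Psi{}_0^{(3)}\|\le n^{-1/8}$.
\item In each window, choose measurably a minimizer $\widehat\theta_j^{(k)}=(\widehat a_j^{(k)},\widehat x_j^{(k)},\widehat v_j^{(k)})$ of $\|F(\theta)-\overline\Psi{}_j^{(k)}\|$ over $\mathcal T_{\widehat Q}$.
\item Stop before two locations meet: let $B$ be the first $j\ge1$ such that $\gap(\widehat x_j^{(3)})<\frac12\gap(\widehat x_0^{(3)})$, or the last round if there is none.
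\item Return $\widehat p=\widehat x_0^{(3)}/\sqrt n$, $\widehat\alpha=\frac1B\sum_{j=1}^B\widehat a_j^{(2)}$ and
\[ \widehat\pi_{qr}=\widehat p_q+\frac{1}{\widehat\alpha_rB}\sum_{j=1}^B\frac{s_j}{\sqrt n}\big(\widehat x_{j,q}^{(3)}-\widehat x_{j,q}^{(1)}\big)\big(\widehat a_{j,r}^{(2)}-\widehat\alpha_r\big). \]
\end{itemize}
Here and below, an estimator takes an arbitrary value when its definition fails.

\subsection{Main results}

Estimation errors are understood up to a relabeling of the classes. For $\kappa>0$, let $\Theta_\kappa$ be the set of the models, with any number of classes, such that $\min_q\alpha_q\ge\kappa$ and the rows of $\pi$ are at mutual distance at least $\kappa$. Ties and near ties are allowed.

\begin{theorem}\label{upper}
Uniformly over $\Theta_\kappa$,
\[ P(\widehat Q=Q)\to1,\qquad \widehat\alpha-\alpha=O_P(n^{-1/2}),\qquad \widehat\pi-\pi=O_P(n^{-1/4}). \]
\end{theorem}

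Whether this rate can be improved is decided by a linear space.

\begin{dfn}
Let $V$ be the span of the vectors $e_q-e_r$ with $q$ and $r$ tied. The \emph{slow space} $\Sl$ of the model is the set of the symmetric matrices $\Delta$ whose columns lie in $\pi V$ and which satisfy
\[ \sum_r\alpha_r\pi_{qr}\Delta_{qr}=0\quad\text{for all }q. \]
\end{dfn}

Since $\pb\perp V$, we have $\alpha\perp\pi V$. Every symmetric $\Delta$ with columns in $\pi V$ therefore satisfies $\Delta\alpha=0$. Informally, a slow perturbation of $\pi$ can be imitated by exchanging tied labels, and it preserves the variances of the degrees to first order.

\begin{theorem}\label{refined}
There is an estimator $\pi^*$, computed from $A_1,\dots,A_n$ alone, such that for every fixed model
\[ \pi^*-\pi=O_P(n^{-1/4})\quad\text{and}\quad\dist(\pi^*-\pi,\Sl)=O_P(n^{-1/2}). \]
\end{theorem}

Let $P^n_{\alpha,\pi}$ be the law of $(A_1,\dots,A_n)$.

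\begin{theorem}\label{lower}
Suppose that $0<\pi_{qr}<1$ for all $q,r$. Let $\Delta$ be symmetric and $\varepsilon_n\ge0$. The total variation distance between $P^n_{\alpha,\pi}$ and $P^n_{\alpha,\pi+\varepsilon_n\Delta}$ tends to $0$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\Delta\alpha=0$ and $\varepsilon_n=o(n^{-1/2})$;
\item $\Delta\in\Sl$ and $\varepsilon_n=o(n^{-1/4})$.
\end{enumerate}
\end{theorem}

\subsubsection*{Convergence rates}

Let $Q\ge2$ and $0<\pi_{qr}<1$ for all $q,r$, and put
\[ r_n=n^{-1/2}\ \text{ if }\Sl=\{0\},\qquad r_n=n^{-1/4}\ \text{ otherwise.} \]
Then $\pi^*-\pi=O_P(r_n)$, and no estimator has an error $o_P(r_n)$ uniformly on a neighborhood of $\pi$, even if $\alpha$ is known. Indeed, its error would be uniformly $o_P(\varepsilon_n)$ for some $\varepsilon_n=o(r_n)$. It would then tell $\pi$ from $\pi+\varepsilon_n\Delta$ for every $\Delta\ne0$, because their distance up to relabeling is eventually $\varepsilon_n|\Delta|$. This contradicts Theorem~\ref{lower}.

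\subsubsection*{Examples}
\begin{itemize}
\item If there is no tie, then $V=\{0\}$ and the rate is $n^{-1/2}$.
\item If $Q=2$ and the classes are tied, then $\pi=p\one\one^\top+\lambda ff^\top$ with $f\perp\alpha$, $f\ne0$, $\lambda\ne0$, and $\pi V=\R f$. As $\sum_r\alpha_r\pi_{qr}f_qf_r=\lambda f_q^2\sum_r\alpha_rf_r^2\ne0$, the rate is again $n^{-1/2}$.
\item In the planted partition model, $\alpha$ is uniform and $\pi=p\one\one^\top+\lambda I$ with $\lambda\neq0$. Then $\Sl$ consists of the symmetric matrices with zero diagonal and zero row sums. It is trivial for $Q\le3$ and has dimension $Q(Q-3)/2$ for $Q\ge4$.
\item Let $Q=3$, let $\alpha$ be uniform and let $(f,g)$ be an orthonormal basis of $\one^\perp$. Take $\pi=\frac12\one\one^\top+\frac14(ff^\top-gg^\top)$ and $\Delta=fg^\top+gf^\top$. Then $\Delta\pi$ is antisymmetric, so $\Delta\in\Sl$.
\end{itemize}
In particular, for every $Q\ge3$ and $\kappa$ small enough, the minimax rate over the $Q$-class models of $\Theta_\kappa$ is $n^{-1/4}$, and the BA algorithm attains it.

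\section{Consistency proof of the BA algorithm}\label{consistency}

Put $h=n^{-1/4}$. We relabel the classes so that $x_{s_0}$ is nondecreasing. This relabeling is $\F_{s_0}$-measurable, so it does not affect the conditional computations below. We analyse the fits made with $Q$ components, and check in Proposition~\ref{ideal} that $\widehat Q=Q$.

\subsection{Study of one round}

The first lemma linearizes a fit. It is proved in Appendix~\ref{appfit}.

\begin{lemma}\label{fit}
Let $\eta>0$. There are $c,C>0$, depending only on $Q$ and $\eta$, with the following properties. Let $n\ge4$, and let $\theta=(a,x,v)$ satisfy $a\in[\eta,1]^Q$, $x\in[0,\sqrt n]^Q$, $v\in[0,\frac12]^Q$ and $\gap(x)\ge\eta$.
\begin{enumerate}[(a)]
\item $\|F(\theta')-F(\theta)\|\ge c$ for all $\theta'\in\mathcal T_K$ with $K<Q$.
\item The differential $F'(\theta)$ has the left inverse $J_\theta=(F'(\theta)^*F'(\theta))^{-1}F'(\theta)^*$, and $\|J_\theta\|\le C$.
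\item If $\|\Psi-F(\theta)\|\le c$, every minimizer $\widehat\theta$ of $\|F(\cdot)-\Psi\|$ over $\mathcal T_Q$ satisfies
\[ |\widehat\theta-\theta-J_\theta(\Psi-F(\theta))|\le C\|\Psi-F(\theta)\|^2. \]
\end{enumerate}
\end{lemma}

Given $R\ge1$, round $j$ is called \emph{good} on the event
\[ G_j=\Big\{\gap(x_{s_j})\ge\frac1{3R},\ |N_{s_j}-s_j\alpha|\le R\sqrt n\Big\}\in\F_{s_j}. \]
We write $\Xi=O_*(r)$ if $\E_{s_j}\|\Xi\|^p\le C_pr^p$ on $G_j$ for every $p\ge1$. The constants in this section depend only on $p$, $\kappa$ and $R$.

\begin{prop}\label{round}
Let $s=s_j$ and $k\in\{1,2,3\}$. On $G_j$:
\begin{enumerate}[(i)]
\item $\overline\Psi{}_j^{(k)}-F(\theta_s)$, $\widehat\theta_j^{(k)}-\theta_s$ and $\theta_{s_{j+1}}-\theta_s$ are $O_*(h)$;
\item $\E_s(\widehat\theta_j^{(k)}-\theta_s)=O(h^2)$;
\item the matrix $H_j=\frac{s}{\sqrt n}(\widehat x_j^{(3)}-\widehat x_j^{(1)})(\widehat a_j^{(2)}-\alpha)^\top$ is $O_*(1)$, and $\E_sH_j=\pi\Sigma+O(h)$.
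\end{enumerate}
\end{prop}

\begin{proof}
By Burkholder's inequality, a sum of at most $3L$ bounded martingale differences is $O_*(1/h)$. Let $s\le t\le s+3L$. We have $v_t-v_s=O(h^2)$ and $\sqrt n/t-\sqrt n/s=O(1/n)$, so \eqref{move} gives
\[ \theta_t-\theta_s=\Big(0,\ \frac{\sqrt n}{s}\pi\sum_{s<i\le t}\zeta_i,\ 0\Big)+O(h^2)=O_*(h). \]
Let $\mu_t=\Psi_t-\E_{t-1}\Psi_t$. The first two derivatives of $F$ are bounded independently of the locations. Proposition~\ref{cf} and Taylor's formula yield
\[ \overline\Psi{}_j^{(k)}-F(\theta_s)=\frac1L\sum_{t\in I_j^{(k)}}\big[\mu_t+F'(\theta_s)(\theta_{t-1}-\theta_s)\big]+O_*(h^2)=O_*(h). \]
The condition of Lemma~\ref{fit}(c) thus fails with conditional probability $O(h^p)$ for every $p$. Since $|\widehat\theta_j^{(k)}|=O(n)$, this event is negligible. With $J=J_{\theta_s}$, we obtain
\begin{equation}\label{lin}
\widehat\theta_j^{(k)}-\theta_s=\frac1L\sum_{t\in I_j^{(k)}}\Big[J\mu_t+\Big(0,\ \frac{\sqrt n}{s}\pi\sum_{s<i<t}\zeta_i,\ 0\Big)\Big]+O_*(h^2).
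\end{equation}
This proves (i) and (ii).

Let $J^a$ be the part of $J$ which gives the weights. A step $\zeta_i$ of the middle window appears in every term of \eqref{lin} for $k=3$, and in none for $k=1$. Hence
\begin{align*}
\frac{s}{\sqrt n}(\widehat x_j^{(3)}-\widehat x_j^{(1)})&=\pi\sum_{t\in I_j^{(2)}}\zeta_t+\Xi+O_*(1),\\
\widehat a_j^{(2)}-\alpha&=\frac1L\sum_{t\in I_j^{(2)}}J^a\mu_t+O_*(h^2),
\end{align*}
where $\Xi=O_*(1/h)$ is a sum of martingale differences indexed by $I_j^{(1)}\cup I_j^{(3)}$. Thus $H_j=O_*(1)$, and by orthogonality of martingale differences
\[ \E_sH_j=\frac1L\sum_{t\in I_j^{(2)}}\pi\,\E_s\big[\zeta_t(J^a\mu_t)^\top\big]+O(h). \]
By Proposition~\ref{cf} again,
\[ \E_{t-1}(\zeta_{t,r}\mu_t)=\sum_q\Sigma_{rq}\,\E(\Psi_t\mid\F_{t-1},Z_t=q)=\sum_q\Sigma_{rq}\,\partial_{a_q}F(\theta_s)+O_*(h). \]
As $J^a\partial_{a_q}F(\theta_s)=e_q$, we get $\E_s[\zeta_t(J^a\mu_t)^\top]=\Sigma+O(h)$, which proves (iii).
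\end{proof}

\subsection{Separation of the locations}

The fluctuations of the class counts pull the locations of tied classes apart, and keep them apart for a number of arrivals of order $n$.

\begin{prop}\label{ideal}
For every $\beta>0$ there are $R\ge1$ and $\delta\in(0,1/7)$ such that, for $n$ large enough and every model of $\Theta_\kappa$, the following holds with probability at least $1-\beta$: $\widehat Q=Q$, the rounds $0,\dots,B$ are good, and $B\ge\delta\sqrt n$.
\end{prop}

\begin{proof}
Let $\eta=\gap(x_{s_0})$. Before relabeling, for $q\ne r$,
\[ x_{s_0,q}-x_{s_0,r}=\frac{\sqrt n}{s_0}\sum_{t\le s_0}(\pi_{qZ_t}-\pi_{rZ_t}). \]
The terms are i.i.d., bounded by $1$, with second moment at least $\kappa^3$. If their variance is at least $\kappa^3/2$, we apply the Berry--Esseen theorem. Otherwise their squared mean is at least $\kappa^3/2$, and we apply Chebyshev's inequality. This gives $P(\eta<1/R)\le C_\kappa/R+o(1)$.

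By Kolmogorov's inequality, $\max_{t\le n}|N_t-t\alpha|\le R\sqrt n$ with probability at least $1-R^{-2}$. By Markov's inequality with $p=8$ and a union bound, with probability $1-o(1)$ the quantities of Proposition~\ref{round}(i) have norm at most $n^{-1/8}$ in every good round. Suppose that these two events hold and that $\eta\ge1/R$.

Round $0$ is then good, and $\widehat Q=Q$ by Lemma~\ref{fit}(a). If round $j$ is good, both $\gap(\widehat x_j^{(3)})$ and $\gap(x_{s_{j+1}})$ are within $2n^{-1/8}$ of $\gap(x_{s_j})$. If moreover $j<B$, it follows that
\[ \gap(x_{s_{j+1}})\ge\frac\eta2-5n^{-1/8}\ge\frac1{3R}. \]
By induction the rounds $0,\dots,B$ are good.

Lastly, by \eqref{move} and Kolmogorov's inequality, $|x_t-x_{s_0}|\le1/(8R)$ for all $t\in[s_0,s_0+3\delta n]$, except with probability $O(\delta)$. Then $\gap(x_{s_j})\ge3\eta/4$ for all $j\le\delta\sqrt n$, and the algorithm does not stop at these rounds. It remains to choose $R$ large, and then $\delta$ small.
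\end{proof}

\subsection{Bound of the estimation error (proof of Theorem \ref{upper})}

\begin{proof}
Let $\Xi_j$ be $\F_{s_{j+1}}$-measurable. Suppose that, for every $R$, $\Xi_j=O_*(r)$ and $\E_{s_j}\Xi_j=O(rh)$ on $G_j$. The martingale $\sum_j\one_{G_j}(\Xi_j-\E_{s_j}\Xi_j)$ has variance $O(r^2\sqrt n)$. Doob's inequality and Proposition~\ref{ideal} give
\begin{equation}\label{average}
\max_{l\le B}\Big|\frac1{\sqrt n}\sum_{j=1}^l\Xi_j\Big|=O_P(rh),\qquad\frac1B\sum_{j=1}^B\Xi_j=O_P(rh).
\end{equation}
By Proposition~\ref{round}, this applies to
\[ \widehat\theta_j^{(k)}-\theta_{s_j}\ \ (r=h),\qquad H_j-\pi\Sigma\ \ (r=1),\qquad\frac{s_j}{\sqrt n}(\widehat x_j^{(k)}-x_{s_j})\ \ (r=1/h). \]
The first choice gives $\widehat\alpha-\alpha=O_P(h^2)$. The second gives $B^{-1}\sum_jH_j=\pi\Sigma+O_P(h)$. The third shows that replacing $\alpha$ with $\widehat\alpha$ in this average changes it by $O_P(h^2)$. Moreover
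\[ \widehat p=\pi N_{s_0}/s_0+O_P(h^3)=\pb+O_P(h^2). \]
We conclude with \eqref{response}.
\end{proof}

\section{Refinement of the estimator}\label{refinement}

The model is now fixed, and the classes are relabeled as in Section~\ref{consistency}. The refinement regresses the fitted locations on the class counts. These counts are known only modulo $V$, which is why $\pi V$ appears in the slow space.

\subsection{Classification up to ties}

With probability tending to one, $q$ and $r$ are tied exactly when $|\widehat p_q-\widehat p_r|\le n^{-1/4}$. Likewise $d=\dim\pi V$ is the number of singular values above $n^{-1/8}$ of the restriction of $\widehat\pi$ to $V$. We may therefore treat $V$ and $d$ as known.

Let $\widehat Z_t$ be an index $q$ minimizing $|T_t-\widehat p_q|$, with $\widehat Z_1=1$, and let $\widehat N_t=\sum_{s\le t}e_{\widehat Z_s}$.

\begin{prop}\label{classif}
The number of nodes $t\le n$ such that $\pb_{\widehat Z_t}\ne\pb_{Z_t}$ is $O_P(1)$. In particular $\max_{t\le n}\dist(\widehat N_t-N_t,V)=O_P(1)$.
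\end{prop}

\begin{proof}
There is nothing to prove if all classes are tied. Otherwise let $g$ be the smallest positive value of $|\pb_q-\pb_r|$. When $|\widehat p-\pb|<g/4$, an error at $t\geq2$ requires $|T_t-\pb_{Z_t}|\ge g/4$. With the original labels, $A_t$ has law $\mathcal B(t-1,\pb_{Z_t})$ given $Z_t$. By Hoeffding's inequality this event has probability at most $2e^{-(t-1)g^2/8}$, which is summable.
\end{proof}

\subsection{Estimation by minimum contrast (proof of Theorem \ref{refined})}

Define
\[ \widehat\sigma=\frac1B\sum_{j=1}^B\frac{s_j}{n}\widehat v_j^{(1)},\qquad Y_l=\frac1n\sum_{j=1}^ls_j\widehat x_j^{(1)},\qquad W_l=\frac1{\sqrt n}\sum_{j=1}^lN_{s_j}, \]
and define $\widehat W_l$ in the same way from $\widehat N$. For a matrix $\varpi$, let $\Pi_\varpi$ be the orthogonal projector onto $(\varpi V)^\perp$. Consider the contrast
\[ \Gamma(\varpi)=n^{1/4}|\varpi-\widehat\pi|+\sqrt n\,|\nu(\varpi)\widehat\alpha-\widehat\sigma|+\max_{l\le B}|\Pi_\varpi(Y_l-\varpi\widehat W_l)|. \]
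The estimator $\pi^*$ minimizes $\Gamma$, up to an additive error $1$, among the symmetric matrices with entries in $[0,1]$ such that $\dim\varpi V=d$.

\begin{lemma}\label{design}
Let $\delta\in(0,1/7)$ and $l=\lfloor\delta\sqrt n/Q\rfloor$. The matrix $\mathbf W=(W_l,W_{2l},\dots,W_{Ql})$ is invertible with probability tending to one, and $\mathbf W^{-1}=O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
The statement does not depend on the labeling, so we use the original one. Let $\Lambda_n$ be the linear map which multiplies $\alpha$ by $1/n$ and the vectors of $\one^\perp$ by $n^{-1/2}$. By Donsker's theorem, $\Lambda_nN_{\lfloor un\rfloor}$ converges in law to $u\alpha+\mathbb B(u)$, where $\mathbb B$ is a nondegenerate Brownian motion in $\one^\perp$. The columns of $\Lambda_n\mathbf W$ therefore converge jointly to
\[ \frac13\int_{1/2}^{1/2+3i\delta/Q}(u\alpha+\mathbb B(u))\,du,\qquad i\in[Q]. \]
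Their components along $\alpha$ are nonzero constants, and their components in $\one^\perp$ have a joint density. The limit matrix is thus almost surely invertible, and $\mathbf W^{-1}=(\Lambda_n\mathbf W)^{-1}\Lambda_n=O_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{refined}]
By \eqref{average} and $\max_{t\le n}|N_t-t\alpha|=O_P(\sqrt n)$,
\[ \widehat\sigma=\nu(\pi)\alpha+O_P(n^{-1/2}),\qquad\max_{l\le B}|Y_l-\pi W_l|=O_P(1). \]
The matrix $\Pi_\varpi\varpi$ vanishes on $V$. Hence Proposition~\ref{classif} gives, uniformly in $\varpi$ and $l\le B$,
\[ \Pi_\varpi(Y_l-\varpi\widehat W_l)=\Pi_\varpi(\pi-\varpi)W_l+O_P(1). \]
It follows that $\Gamma(\pi)=O_P(1)$, and so $\Gamma(\pi^*)=O_P(1)$.

Put $\Delta=\pi^*-\pi$. The first term of $\Gamma$ gives $\Delta=O_P(n^{-1/4})$. Since $|\Delta|^2=O_P(n^{-1/2})$, the second term gives
\[ \sum_r\alpha_r(1-2\pi_{qr})\Delta_{qr}=O_P(n^{-1/2})\quad\text{for all }q. \]
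The third term, Proposition~\ref{ideal} and Lemma~\ref{design} give $\Pi_{\pi^*}\Delta=O_P(n^{-1/2})$. The spaces $\pi^*V$ and $\pi V$ have the same dimension, so $\Pi_{\pi^*}-\Pi_\pi=O(|\Delta|)$. Thus $\Pi_\pi\Delta=O_P(n^{-1/2})$.

On symmetric matrices, the linear map
\[ \Delta\mapsto\Big(\Pi_\pi\Delta,\ \big(\textstyle\sum_r\alpha_r(1-2\pi_{qr})\Delta_{qr}\big)_q\Big) \]
has kernel $\Sl$, because $\Pi_\pi\Delta=0$ implies $\Delta\alpha=0$. The distance to the kernel is at most a constant times the norm of the image, which ends the proof.
\end{proof}

\section{Optimality of the rates}\label{optimality}

In this section $0<\pi_{qr}<1$ for all $q,r$, and $\Delta$ is symmetric with $\Delta\alpha=0$. The positive constants $c$ and $C$ depend only on $(\alpha,\pi,\Delta)$ and may change from line to line.

\subsection{Perturbation of one arrival}

Let $N\in\mathbb N^Q$ have sum $t$. For small $\lambda$, denote by $P_q(\cdot\mid N,\lambda)$ the law of a sum of independent variables $\mathcal B(N_r,\pi_{qr}+\lambda\Delta_{qr})$, $r\in[Q]$. Its support is $\{0,\dots,t\}$. We call $N$ \emph{balanced} if $N_r\ge t\alpha_r/2$ for all $r$, and put $\varrho(N)=1+|N-t\alpha|/\sqrt t$. The vector $N_t$ is unbalanced with probability at most $Qe^{-ct}$, and each moment of $\varrho(N_t)$ is bounded in $t$.

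The next lemma compares a change of parameter with a change of label. It is proved in Appendix~\ref{applocal}.

\begin{lemma}\label{local}
Let $t$ be large enough, $N$ balanced, $y=e_{b'}-e_b$, $|\lambda|\le2t^{-1/4}$ and $|\lambda'-\lambda|\le5t^{-3/4}$. Put $\varrho=\varrho(N)$ and
\[ U=\partial_\lambda\ln P_q(\cdot\mid N,\lambda),\qquad\xi=\frac{P_q(\cdot\mid N+y,\lambda')}{P_q(\cdot\mid N,\lambda)}-1. \]
There is a function $\psi$, not depending on $y$ or $\lambda'$, such that in $L^2(P_q(\cdot\mid N,\lambda))$:
\begin{enumerate}[(a)]
\item $\|\psi\|\le Ct^{-1/2}$ and $\|U\|\le C\varrho$;
\item $\|U-(\Delta N)_q\psi\|\le C\varrho\,t^{-1/4}$ if $\Delta\in\Sl$;
\item $\|\xi-(\pi y)_q\psi\|\le C\varrho^2t^{-3/4}$, and hence $\|\xi\|\le C\varrho^2t^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}(i)]
We always have $|U|\le Ct$. Together with (a), this bounds by $Cn$ the Fisher information of $(Z_t,A_t)_{t\le n}$ about $\lambda\in[0,\varepsilon_n]$. The total variation distance is thus at most $C\varepsilon_n\sqrt n$.
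\end{proof}

\subsection{Perturbation over a dyadic period}

From now on $\Delta\in\Sl$. Choose a set $\mathcal Y$ of vectors $y=e_{b'}-e_b$, with $b$ and $b'$ tied, such that the $\pi y$ form a basis of $\pi V$. Then
\begin{equation}\label{coord}
\Delta N=\sum_{y\in\mathcal Y}\ell_y(N)\,\pi y,
\end{equation}
where the $\ell_y$ are linear forms vanishing at $\alpha$.

A sequence of functions $\lambda_t(\cdot)$ defines a process as follows: given the past, draw $Z_{t+1}$ from $\alpha$, then $A_{t+1}$ from $P_{Z_{t+1}}(\cdot\mid N_t,\lambda_t(N_t))$. Let $\E^{[m]}$ be the expectation when $\lambda_t=\varepsilon$ for $t<m$ and $\lambda_t=0$ for $t\ge m$.

\begin{prop}\label{dyadic}
Let $m$ be large enough, $0\le\varepsilon\le m^{-1/4}$ and $1\le R^2\le c\ln m$. For every $n$ and every function $\phi(A_1,\dots,A_n)$ with values in $[0,1]$,
\[ |\E^{[2m]}\phi-\E^{[m]}\phi|\le Ce^{-cR^2}+\varepsilon m^{1/4}e^{CR^2}. \]
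\end{prop}

We first interpolate between the two processes. Let $\chi:\R^Q\to[0,1]$ be smooth and $2$-Lipschitz, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
\[ \chi_t(N)=\chi\Big(\frac{N-t\alpha}{R\sqrt m}\Big),\qquad\rho_t=\frac{|N_t-t\alpha|}{R\sqrt m}. \]
For $\lambda\in[0,\varepsilon]$, let $\E=\E^\lambda$ correspond to
\[ \lambda_t(N)=\begin{cases}\varepsilon&\text{if }t<m,\\ \lambda\chi_t(N)&\text{if }m\le t<2m,\\ 0&\text{if }t\ge2m.\end{cases} \]
We write $\lesssim$ for an inequality up to a factor $e^{CR^2}$, and $d\Xi_t=\Xi_{t+1}-\Xi_t$ for any process $\Xi$. If $m\le t<3m$ and $\rho_t\le5$, then $N_t$ is balanced and $\varrho(N_t)\le6R$.

Let $\Phi_t(N)$ be the expectation of $\phi$ when $A_1,\dots,A_t$ are frozen at their observed values and the process is restarted at time $t$ from the counts $N$. Fix $y=e_{b'}-e_b\in\mathcal Y$ and define
\[ M_t=\Phi_t(N_t)=\E_t\phi,\qquad D_t=\Phi_t(N_t+y)-\Phi_t(N_t), \]
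with $D_t=0$ if $N_{t,b}=0$. Thus $D_t$ measures the effect of changing one past label. When $N_{t,b}\ge1$, let
\[ \xi_t=\frac{P_{Z_{t+1}}(A_{t+1}\mid N_t+y,\lambda_t(N_t+y))}{P_{Z_{t+1}}(A_{t+1}\mid N_t,\lambda_t(N_t))}-1. \]
Lemma~\ref{local} applies to $\xi_t$ if $m\le t<3m$ and $N_t$ is balanced. Conditioning on the next arrival gives $M_t+D_t=\E_t[(1+\xi_t)(M_{t+1}+D_{t+1})]$. Since $\E_t\xi_t=0$, this reads
\begin{equation}\label{drift}
\E_t\,dD_t=-\E_t[\xi_t(dM_t+dD_t)].
\end{equation}

The heart of the proof is the following energy estimate. The tie between $b$ and $b'$ is used in part (b).

\begin{lemma}\label{energy}
Under the assumptions of Proposition~\ref{dyadic}:
\begin{enumerate}[(a)]
\item $\sum_{m\le t<3m}\E[(dM_t)^2+(dD_t)^2]\le C$;
\item $\sum_{m\le t<3m}\E[D_t^2;\rho_t\le5]\lesssim1$;
\item $\max_{m\le t\le2m}\E[D_t^2;\rho_t\le3]+\sum_{m\le t<2m}\E[(dD_t)^2;\rho_t\le3]\lesssim m^{-1/2}$.
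\end{enumerate}
\end{lemma}

\begin{proof}
(a) $M$ is a martingale in $[0,1]$, so $\sum_t\E(dM_t)^2\le1$. The process $M'=M+D$ also lies in $[0,1]$, and
\[ \E(dM'_t)^2=\E[(M'_{t+1})^2-(M'_t)^2]-2\E[M'_t\,\E_tdM'_t]. \]
If $N_t$ is balanced, \eqref{drift} and Lemma~\ref{local}(c) give
\[ 2|\E_tdM'_t|\le\tfrac12\E_t(dM'_t)^2+C\varrho(N_t)^4/t. \]
The unbalanced case contributes $O(e^{-ct})$. Summing over $m\le t<3m$ yields $\sum_t\E(dM'_t)^2\le C$, and (a) follows.

(b) Suppose that $\rho_t\le5$, and write $P_q=P_q(\cdot\mid N_t,\lambda_t(N_t))$. The laws $P_b$ and $P_{b'}$ have means $t\pb_b+O(R\sqrt m)$ and variances of order $m$. We use the following local limit theorem \citep[see][]{pitman}: the point masses of a sum of independent Bernoulli variables with variance $\sigma^2$ differ from the matching normal density by at most a universal constant times $\sigma^{-2}$. For $|k-t\pb_b|\le\sqrt m$, both $P_b(k)$ and $P_{b'}(k)$ are therefore at least $m^{-1/2}e^{-CR^2}-C/m$. If the constant in the condition $R^2\le c\ln m$ is small enough, the measure
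\[ \mu(k)=\min\{\alpha_bP_b(k),\alpha_{b'}P_{b'}(k)\} \]
has mass at least $e^{-CR^2}$.

Given $\F_t$, regard the variables at time $t+1$ as functions of $(Z_{t+1},A_{t+1})$. Since $N_t+e_b+y=N_t+e_{b'}$, we have $D_{t+1}(b,k)=M_{t+1}(b',k)-M_{t+1}(b,k)$. Hence, for every $k$,
\[ D_t=dM_t(b',k)-dM_t(b,k)-dD_t(b,k). \]
Squaring and integrating against $\mu$ gives $D_t^2\lesssim\E_t[(dM_t)^2+(dD_t)^2]$. We conclude with (a).

(c) For $m\le t\le3m$, let
\[ \omega_t=\sqrt m\,\min\{1,\ (4-\rho_t)_+,\ 3-t/m\}. \]
Then $|d\omega_t|\le C$, $\omega_{3m}=0$, and $\omega_t=d\omega_t=0$ if $\rho_t>5$. We have
\[ d(\omega D^2)_t=\omega_t(dD_t)^2+2\omega_tD_t\,dD_t+D_{t+1}^2\,d\omega_t. \]
Summing from any $s\in[m,2m]$ gives
\[ \E[\omega_sD_s^2]+\sum_{t=s}^{3m-1}\E[\omega_t(dD_t)^2]=-\sum_{t=s}^{3m-1}\E\big[2\omega_tD_t\,\E_tdD_t+D_{t+1}^2\,d\omega_t\big]. \]
By \eqref{drift} and Lemma~\ref{local}(c), $(\omega_t\E_tdD_t)^2\lesssim\E_t[(dM_t)^2+(dD_t)^2]$. Also $D_{t+1}^2\le2D_t^2+2(dD_t)^2$. By (a) and (b), the right-hand side is $\lesssim1$. Finally $\omega_t=\sqrt m$ when $t\le2m$ and $\rho_t\le3$.
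\end{proof}

\begin{proof}[Proof of Proposition \ref{dyadic}]
We have $\E^0=\E^{[m]}$. The processes defining $\E^\varepsilon$ and $\E^{[2m]}$ can be coupled so as to agree unless $\max_{t\le2m}\rho_t>1$. By Hoeffding's maximal inequality, this has probability at most $Ce^{-cR^2}$. It is thus enough to show that $|\partial_\lambda\E^\lambda\phi|\lesssim m^{1/4}$.

All sums over $t$ now run over $m\le t<2m$. Let $U_t$ be the score of Lemma~\ref{local} for $(Z_{t+1},N_t,\lambda_t(N_t))$, evaluated at $A_{t+1}$. As $\E_tU_t=0$,
\[ \partial_\lambda\E^\lambda\phi=\sum_t\E[\chi_t(N_t)U_t\,\phi]=\sum_t\E[\chi_t(N_t)U_t\,dM_t]. \]
Put $z_t^y=\chi_t(N_t)\ell_y(N_t-t\alpha)$, and write $\xi_t^y$ for the variable $\xi_t$ associated with $y$. By \eqref{coord} and Lemma~\ref{local}(b) and (c),
\[ \E\Big(\chi_t(N_t)U_t-\sum_{y\in\mathcal Y}z_t^y\xi_t^y\Big)^2\lesssim m^{-1/2}. \]
By the Cauchy--Schwarz inequality and $\sum_t\E(dM_t)^2\le1$, these differences contribute $\lesssim m^{1/4}$ in total.

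It remains to bound $\sum_t\E[z_t\xi_t\,dM_t]$ for a fixed $y$. By \eqref{drift} and a summation by parts,
\begin{align*}
\sum_t\E[z_t\xi_t\,dM_t]&=-\sum_t\E[z_t\,dD_t]-\sum_t\E[z_t\xi_t\,dD_t]\\
&=\E[z_mD_m-z_{2m}D_{2m}]+\sum_t\E[D_t\,\E_tdz_t]+\sum_t\E[(dz_t-z_t\xi_t)\,dD_t].
\end{align*}
Now $z_t$ is $R\sqrt m$ times the smooth compactly supported function $\chi\ell_y$, evaluated at $(N_t-t\alpha)/(R\sqrt m)$. The steps $\zeta_t$ are bounded and centred, so
\[ |z_t|\lesssim\sqrt m,\qquad|dz_t|\le C,\qquad|\E_tdz_t|\le Cm^{-1/2},\qquad\E_t(z_t\xi_t)^2\lesssim1. \]
All four quantities vanish if $\rho_t>3$. We apply the Cauchy--Schwarz inequality to each of the three terms above. The first is $\lesssim m^{1/2}m^{-1/4}$ by Lemma~\ref{energy}(c). The second is $\lesssim1$ by Lemma~\ref{energy}(b). The third is $\lesssim m^{1/2}m^{-1/4}$ by Lemma~\ref{energy}(c).
\end{proof}

\subsection{Bound of the total variation (proof of Theorem \ref{lower}(ii))}

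\begin{proof}
Let $\varepsilon=\varepsilon_n$, and let $2^J$ be the smallest power of two which is at least $n$. Under $\E^{[2^J]}$ the observations have law $P^n_{\alpha,\pi+\varepsilon\Delta}$. Fix $R_0\ge1$. We apply Proposition~\ref{dyadic} with
\[ m=2^{J-j},\qquad R^2=R_0^2+\gamma j,\qquad1\le j\le\lceil7J/8\rceil. \]
The smallest of these $m$, say $m_*$, is of order $n^{1/8}$. We can therefore choose $\gamma>0$, independent of $R_0$, such that $e^{C\gamma}<2^{1/4}$ and such that $R^2\le c\ln m$ for all these $j$ when $n$ is large. Summing two geometric series gives, uniformly in $\phi$,
\[ |\E^{[2^J]}\phi-\E^{[m_*]}\phi|\le C'e^{-cR_0^2}+C'\varepsilon_nn^{1/4}e^{CR_0^2}. \]
The process defining $\E^{[m_*]}$ differs from the unperturbed model only through the edges among the first $m_*$ nodes. Coupling these edges one by one costs at most $C\varepsilon_nm_*^2=O(\varepsilon_nn^{1/4})$. We let $n$, and then $R_0$, tend to infinity.
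\end{proof}

\section{Conclusions}

One integer per node is enough for model selection and for the estimation of all the parameters, provided that it is the degree on arrival. Ties between mean degrees never prevent estimation. They lower the rate from $n^{-1/2}$ to $n^{-1/4}$ exactly when the slow space is nontrivial, which can be checked by linear algebra.

These results are asymptotic and concern dense graphs with a bounded number of classes. We have not sought the best constants, which depend on the conditioning of a Gaussian mixture and may be large. The sparse regime and general graphons remain to be studied.

\appendix

\section{Proof of Lemma \ref{fit}}\label{appfit}

We use a classical fact behind the identifiability of Gaussian mixtures \citep[compare][]{teicher}. Suppose that the pairs $(x_q,v_q)$ are distinct, that the $f_q$ are polynomials, and that
\begin{equation}\label{indep}
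\sum_qf_q(u)\,e^{\mathrm iux_q-u^2v_q/2}=0\quad\text{on }[-1,1].
\end{equation}
Then all the $f_q$ vanish. Indeed the identity extends to $\R$ by analyticity. If some $f_q\neq0$, let $v$ be the smallest $v_q$ with $f_q\ne0$, and let $k$ be the largest degree among the terms with $v_q=v$. Dividing by $u^ke^{-u^2v/2}$ shows that a nonzero trigonometric sum tends to $0$ at infinity, which is impossible.

The locations are unbounded, so uniformity needs an argument. Consider a sequence of parameters $\theta$ as in the lemma, with $n$ allowed to vary. Along a subsequence, all bounded quantities converge, and all differences between locations converge in $[-\infty,+\infty]$. For a fixed $q$, multiplication by $e^{-\mathrm iux_q}$ is an isometry. After this multiplication, every term whose location moves infinitely far from $x_q$ tends weakly to $0$, by the Riemann--Lebesgue lemma.

Suppose that $F'(\theta)w\to0$ with $|w|=1$. For each $q$, the weak limit is a relation of the form \eqref{indep}, in which $f_q$ is the limit of $w_q^a+\mathrm iua_qw_q^x-u^2a_qw_q^v/2$. As $a_q\ge\eta$, the three coordinates of $w$ indexed by $q$ tend to $0$. This holds for all $q$ and contradicts $|w|=1$. We have proved (b).

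Suppose next that $F(\theta')-F(\theta)\to0$, with $\theta'\in\mathcal T_K$ and $K\le Q$. The same argument shows that, for each $q$, the components $r$ of $\theta'$ such that $(x'_r-x_q,v'_r-v_q)\to0$ have total limit weight $\lim a_q\ge\eta$. These $Q$ sets of components are nonempty and disjoint. Hence $K=Q$, which proves (a). Each set is then a singleton, and $\theta'-\theta\to0$ because the locations are sorted.

For (c), let $e=\|\Psi-F(\theta)\|$. A minimizer satisfies $\|F(\widehat\theta)-F(\theta)\|\le2e$. By the previous paragraph, $|\widehat\theta-\theta|$ is uniformly small when $e$ is small. Part (b) and the bound on the second derivatives of $F$ then give $|\widehat\theta-\theta|\le Ce$. In particular $\widehat\theta$ is interior to $\mathcal T_Q$, so $F'(\widehat\theta)^*(F(\widehat\theta)-\Psi)=0$. Expanding at $\theta$ gives
\[ F'(\theta)^*\big[F'(\theta)(\widehat\theta-\theta)-(\Psi-F(\theta))\big]=O(e^2), \]
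and (c) follows from (b). \qed

\section{Proof of Lemma \ref{local}}\label{applocal}

Put $p_r=\pi_{qr}+\lambda\Delta_{qr}$. Write $A=\sum_{i\le t}X_i$, a sum of independent Bernoulli trials, of which $N_r$ have class $r$ and parameter $p_r$. For a trial of class $r$, let $\tau_i=(X_i-p_r)/(p_r(1-p_r))$. Define
\[ g(w)=\E(1+w)^A=\prod_r(1+p_rw)^{N_r},\qquad u_r=\frac{w}{1+p_rw}. \]
Let $f$ be a polynomial of degree at most $7$ in $u_1,\dots,u_Q$. Since all $N_r\ge7$, $gf$ is a polynomial in $w$ of degree at most $t$. There is thus a unique function $[f]$ of $A$ such that $\E([f](1+w)^A)=gf$. It is linear in $f$, and depends on $f$ only as a rational function of $w$.

We have $\E(\tau_i(1+w)^{X_i})=w$. Hence $[\prod_ru_r^{j_r}]=\E(\prod_{i\in I}\tau_i\mid A)$ for every set $I$ containing $j_r$ trials of each class $r$. With $j=\sum_rj_r$, there are at least $ct^j$ such sets, and the corresponding products are bounded and orthogonal. Averaging over $I$ gives
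\[ \Big\|\Big[\prod_ru_r^{j_r}\Big]\Big\|\le Ct^{-j/2}. \]
Say that $f$ has \emph{size} $\beta$ if it can be written so that its coefficients of degree $j$ are $O(\beta t^{j/2})$. Then $\|[f]\|=O(\beta)$, and sizes multiply under products. We take $\psi=[u_1]$.

Differentiating $g$ in $\lambda$ shows that $U=[f]$ with $f=\sum_rN_r\Delta_{qr}u_r$. Using twice the identity $u_r=u_1+(p_1-p_r)u_1u_r$, we get
\[ f=(\Delta N)_qu_1+\Big(\sum_rN_r\Delta_{qr}(p_1-p_r)\Big)u_1^2+\sum_rN_r\Delta_{qr}(p_1-p_r)^2u_1^2u_r. \]
Since $\Delta N=\Delta(N-t\alpha)$, the three terms have sizes $\varrho$, $1$ and $t^{-1/2}$. This proves (a).

If $\Delta\in\Sl$, then $\sum_r\alpha_r\Delta_{qr}=\sum_r\alpha_r\Delta_{qr}\pi_{qr}=0$. The coefficient of $u_1^2$ is then $O(\varrho\sqrt t+|\lambda|t)$, so the second term has size $\varrho t^{-1/4}$. This proves (b).

For (c), put $\delta=\lambda'-\lambda$. The law $P_q(\cdot\mid N+y,\lambda')$ is obtained by adding a number $\delta_i$ to the parameter of each trial $i$. For one trial $i_0$ of class $b$, $\delta_{i_0}=(\pi y)_q+O(t^{-1/4})$. For any other trial, $\delta_i=\delta\Delta_{qr}$, where $r$ is its class. Therefore
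\[ 1+\xi=\E\Big(\prod_i(1+\delta_i\tau_i)\Bigm|A\Big). \]
Expand the product. By orthogonality, the terms with at least three indices other than $i_0$ have total squared norm at most $C\sum_{k\ge3}(Ct\delta^2)^k=O(t^{-3/2})$. The remaining terms give
\[ \Big[(1+\delta_{i_0}u_b)\Big(1+\delta f_1+\frac{\delta^2}{2}(f_1^2-f_2)\Big)\Big], \]
where $f_1=f-\Delta_{qb}u_b$ has size $\varrho$ and $f_2=\sum_r(N-e_b)_r\Delta_{qr}^2u_r^2$ has size $1$. As $u_b-u_1$ has size $1/t$, the polynomial in brackets equals $1+(\pi y)_qu_1$ plus a polynomial of size $\varrho^2t^{-3/4}$. This proves (c). \qed

\end{document}
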